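# A Neighbour-Corrected Variogram Estimator for Clustered Data

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An intrinsic isotropic process with short-range dependent squared increments is observed at $n$ independent random locations in a growing regular region of $\mathbb R^d$, with volume of order $\lambda^d\le n$. The sampling density is unknown, is bounded above and below, and need not be smooth. We estimate the variogram at a fixed positive lag by correcting a kernel-type estimator with products of nearest-neighbour increments. Suppose that the variogram has Hölder order $s$ near the lag and is the sum of a nugget and a continuous part that is $O(t^{2\alpha})$ at the origin, $0<\alpha<1$. Suppose also that increments over a distance $t$ have $L^4$ norm $O(\tau+t^\alpha)$, $0\le\tau\le1$. When the estimator is tuned to these parameters, its mean square error is at most of order

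$$\lambda^{-d}+\Big[\lambda^dn^{-2}\big\{\tau^2+(\lambda^d/n)^{2\alpha/d}\big\}^2\Big]^{2\beta/(2\beta+1)},\qquad \beta=\max\Big\{s,\frac{d-1}2+2\alpha\Big\}.$$

The factor in braces is absent from the rates of the usual kernel estimators. We prove that this rate is minimax when $2\alpha<d$, which covers every dimension $d\ge2$. A version that searches over subsamples keeps the upper bound when the sampling density is unbounded.

*Key words:* cluster, control variate, isotropy, minimax rate, nugget effect, variogram

## 1. Introduction

Kriging predictors and their standard errors are computed from the variogram, which must usually be estimated from a single realization of the process. When the locations are irregular, the standard non-parametric procedure averages squared differences over those pairs of points whose distance is close to the lag of interest.

Monitoring networks are often much denser in some areas than in others. For this situation, Menezes *et al.* (2008) studied a kernel estimator with declustering weights, based on $n$ random locations in a region with volume of order $\lambda^d$. Their bias and variance theorems give a mean square error (MSE) of order $\lambda^{-d}+(\lambda^d/n^2)^{4/5}$ at the best bandwidth. The most favourable growth of the region turns this into $n^{-8/9}$.

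This paper asks how small the error of any estimator can be under such sampling. For the classes of short-range dependent processes defined in section 3, and in every dimension $d\ge2$, we determine the answer up to a constant factor. It depends on the behaviour of the variogram at the origin, although the lag is fixed and positive. With a fixed nugget effect, the optimal rate is the one suggested by counting pairs. Without a nugget effect, a close neighbour reveals most of the noise in a squared difference, and removing that noise can gain a power of $n$.

As an example, take a planar Gaussian process in these classes with no nugget and a variogram that is linear at the origin. The best rate becomes $n^{-12/13}$ if the variogram has two bounded derivatives near the lag. It becomes $n^{-18/19}$ with the three derivatives assumed by Menezes *et al.* (2008). Neither exponent can be improved over the corresponding class.

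Section 2 reviews earlier estimators and defines the new one, and section 3 lists the assumptions. Section 4 gives the bias and variance bounds, followed by the bandwidth and the minimax rate in section 4.1 and by unbounded clustering in section 4.2. Section 5 compares the exponents. All proofs are in section 6.

## 2. Variogram estimators

Let $\{Z(x):x\in\mathbb R^d\}$ be an intrinsic isotropic process with semivariogram $\gamma$. Thus its increments have mean zero, and $S(x,y)=\frac12\{Z(x)-Z(y)\}^2$ has mean $\gamma(\|x-y\|)$. For locations $x_1,\dots,x_n$, write $Z_i=Z(x_i)$, $S_{ij}=S(x_i,x_j)$ and $t_{ij}=\|x_i-x_j\|$. The usual estimators of $\gamma(u)$ have the form

$$\sum_{i<j}W_{ij}S_{ij}\Big/\sum_{i<j}W_{ij}.\tag{1}$$

Matheron (1963) gives equal weight to the pairs at the lag of interest. Kernel weights were studied by Hall *et al.* (1994) and Hall & Patil (1994) for covariances, and by García-Soidán *et al.* (2004) for variograms. García-Soidán *et al.* (2003) treat local linear weights, and García-Soidán (2007) proves asymptotic normality. Elogne *et al.* (2008) use interpolation to estimate smooth stationary covariances. Recent work on spatial functional data also proceeds by smoothing over pairs of sites (Zhang & Li, 2022; Hu & Dette, 2026).

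For clustered locations, Kovitz & Christakos (2004) use Voronoi weights, while Reilly & Gelman (2007) approximate the weights of least variance. Menezes *et al.* (2008) take $W_{ij}=(n_in_j)^{-1/2}K\{(u-t_{ij})/h\}$, where $K$ is a kernel and $n_i$ counts the neighbours of $x_i$. They obtain a bias of order $h^2$ and a variance with leading terms of orders $\lambda^{-d}$ and $N^{-1}$, where

$$N=n^2\lambda^{-d}h\tag{2}$$

is the order of the number of pairs with $|t_{ij}-u|\le h$.

*Remark 1.* Non-negative weights cannot remove the term $N^{-1}$. If $Z$ is Gaussian, then, given the locations, the $S_{ij}$ are non-negatively correlated and have variances $2\gamma(t_{ij})^2$. An average (1) over $M$ pairs, with non-negative weights determined by the locations, therefore has conditional variance at least $2\min\gamma(t_{ij})^2/M$.

Our estimator is built in two steps. Fix $u>0$, a degree $m\ge0$, the neighbourhood radius $\delta=u/8$ and a bandwidth $h\le\delta$. Split the indices into $I_1=\{1,\dots,\lfloor n/2\rfloor\}$ and its complement $I_2$. A pair $p=(i,j)$ always has $i<j$, with both indices in the same half.

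The first step is a smoother that reproduces polynomials. Cut $[t-h,t+h]$ into $2m+1$ equal intervals, and keep the first, third, and so on, as bins $b=0,\dots,m$. Within one half of the sample, let $M_b$ be the number of pairs with $t_p$ in bin $b$. Let $\mu_b$ be the empirical distribution of $(t_p-t)/h$ over these pairs. If no bin is empty, solve

$$\sum_{b=0}^m\eta_b\int z^k\,\mu_b(dz)=1_{\{k=0\}},\qquad k=0,\dots,m,\tag{3}$$

which is always possible by lemma 2. Give weight $\eta_b/M_b$ to each pair in bin $b$ and weight zero to the remaining pairs. If a bin is empty, set all weights to zero. Denote the weights by $v_p(t)$ for $I_1$ and by $w_p(t)$ for $I_2$. The pilot estimator is $\hat\gamma(t)=\sum_pv_p(t)S_p$.

The second step uses neighbours. For $i\in I_2$, let $x_{i'}$ be the nearest other location of $I_2$ if it lies within distance $\delta$ of $x_i$, and put $i'=i$ otherwise. Ties are broken by the smallest index. Expanding the squares gives

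$$S_{ij}=S_{ij'}+S_{i'j}-S_{i'j'}-P_{ij},\qquad P_{ij}=(Z_i-Z_{i'})(Z_j-Z_{j'}).\tag{4}$$

We replace the first three terms on the right by their pilot fits and define

$$\tilde\gamma(u)=\sum_{p=(i,j)}w_p(u)\big\{\hat\gamma(t_{ij'})+\hat\gamma(t_{i'j})-\hat\gamma(t_{i'j'})-P_{ij}\big\}.\tag{5}$$

The product $P_{ij}$ is small when the process is continuous and the sampling is dense. Each pilot value still carries noise with variance of order $N^{-1}$. However, the displaced lags spread over many different windows when $h$ is small, so this noise averages out in (5).

Nearest neighbours have been used as control variates in Monte Carlo integration by Leluc *et al.* (2023) and, with noise and sample splitting, by Blanchet *et al.* (2023). Estimator (5) follows the same principle. The additional difficulty is that the mean of the control variate involves the unknown $\gamma$, at lags generated by an unknown density. We are not aware of an earlier variogram estimator with the variance bound of theorem 1, or of an earlier version of the lower bound in theorem 2.

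## 3. Assumptions

The sampling scheme is that of Hall *et al.* (1994) and Menezes *et al.* (2008), with a mild condition on the boundary. Write $B(x,r)$ for a ball and $|\cdot|$ for volume.

- (A1) $D=\lambda D_0$ and $n\ge\lambda^d$. The set $D_0$ is non-empty, open and bounded, and for some $d_0>0$ it satisfies $|D_0\cap B(x,r)|\ge d_0r^d$ for all $x\in D_0$ and $0<r\le1$.
- (A2) $x_i=\lambda V_i$, where the $V_i$ are independent with density $f_0$ on $D_0$ and are independent of $Z$.
- (A3) $0<d_1\le f_0\le d_2$ on $D_0$.

Convex and Lipschitz regions satisfy the boundary condition. The density is unknown and may change with $n$. The intensity $\rho=n\lambda^{-d}\ge1$ may stay bounded or diverge at any speed.

For the process, fix $s,\kappa,L>0$ and $0<\alpha<1$, and let $0\le\tau\le1$. Its finite-dimensional distributions are taken to be measurable in the locations.

- (A4) With $k=\lceil s\rceil-1$, the function $\gamma$ has $k$ derivatives on $J=[u/2,3u/2]$, and $|\gamma^{(k)}(t)-\gamma^{(k)}(t')|\le L|t-t'|^{s-k}$ there.
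- (A5) With $\phi(z)=(1+\|z\|)^{-d-\kappa}$, one has $|\mathrm{Cov}\{S(x,y),S(x',y')\}|\le L\phi(x-x')$ whenever $\|x-y\|\le2u$ and $\|x'-y'\|\le2u$.
- (A6) $[E\{Z(x)-Z(y)\}^4]^{1/2}\le L(\tau^2+\|x-y\|^{2\alpha})$ whenever $\|x-y\|\le2u$.
- (A7) On $(0,\infty)$, $\gamma$ is a non-negative constant plus a continuous isotropic semivariogram $\gamma_c$ on $\mathbb R^d$, with $\gamma_c(t)\le Lt^{2\alpha}$ for $t\le2u$.

Condition (A5) attaches an integrable rate to the decay assumed by Menezes *et al.* (2008). Conditions (A6) and (A7) describe the origin and have no counterpart in that paper. When $\tau=1$, (A6) merely bounds the fourth moments of the increments. For a Gaussian process with nugget at most $\tau^2$, (A6) follows from (A7) after enlarging $L$. The Gaussian process with exponential variogram satisfies (A4)–(A7) for $\alpha=1/2$, any $s$ and $\kappa$, and $L$ large enough.

Let $\mathcal P_\tau$ be the class of intrinsic isotropic processes satisfying (A4)–(A7). Define

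$$s_0=\frac{d-1}2+2\alpha,\qquad\beta=\max(s,s_0),\qquad\sigma^2=\tau^2+\rho^{-2\alpha/d},\tag{6}$$

and take $m=\lfloor\beta\rfloor$ in (3). The positive constants $c$, $C$ and $\lambda_0$ depend only on $d,u,D_0,d_1,d_2,s,\alpha,\kappa$ and $L$. In particular, they do not depend on $n,\lambda,h,\tau,f_0$ or the process.

## 4. Main results

Write $\mathcal X=(x_1,\dots,x_n)$. The MSE of (5) is the sum of the two quantities bounded below.

**Theorem 1**

*Assume (A1)–(A7), $\lambda\ge\lambda_0$ and $0<h\le\delta$. Then*

$$E\big[\{E[\tilde\gamma(u)\mid\mathcal X]-\gamma(u)\}^2\big]\le C\big(h^{2\beta}+N^{-2}+n^{-2}\big),\tag{7}$$

$$E\big[\mathrm{Var}\{\tilde\gamma(u)\mid\mathcal X\}\big]\le C\big(\sigma^4N^{-1}+\lambda^{-d}+N^{-2}\big).\tag{8}$$

The term $N^{-1}$ of the kernel estimator is thus multiplied by $\sigma^4$, which equals $\rho^{-4\alpha/d}$ when $\tau=0$. Gaussianity is not required.

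*Remark 2.* The exponent $\beta$ can exceed $s$ because isotropy forces smoothness away from the origin; see Gneiting (1999) for this phenomenon. The upper bounds do not use (A4) when $s\le s_0$, and do not use (A7) when $s\ge s_0$.

### 4.1. Bandwidth selector and minimax rate

Put

$$h_{opt}=\max\Big\{\lambda^{-d/(2\beta)},\ (\sigma^4\lambda^dn^{-2})^{1/(2\beta+1)}\Big\},\qquad R=\lambda^{-d}+(\sigma^4\lambda^dn^{-2})^{2\beta/(2\beta+1)}.\tag{9}$$

The following is the main result.

**Theorem 2**

*Assume (A1)–(A3), $\lambda\ge\lambda_0$ and $0\le\tau\le1$.*

*(i) With $h=h_{opt}$,*

$$\sup_{\mathcal P_\tau}E\big[\{\tilde\gamma(u)-\gamma(u)\}^2\big]\le CR.$$

*(ii) Suppose that $2\alpha<d$, which always holds for $d\ge2$. Then every estimator $\gamma^*$ based on $(x_i,Z_i)_{i\le n}$ satisfies*

$$\sup_{\mathcal P_\tau}E\big[\{\gamma^*-\gamma(u)\}^2\big]\ge cR.$$

*This remains true if $f_0$ and the nugget are known and the supremum is restricted to centred stationary Gaussian processes with finite range.*

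*Remark 3.* For $d=1$ and $\alpha\ge1/2$ we prove only the upper bound. The theorem concerns orders of magnitude and does not identify asymptotic constants. The choices of $m$ and $h_{opt}$ use $s$, $\alpha$ and $\tau$, and data-driven selection is not studied here.

### 4.2. Clusters of arbitrary intensity

The constant $d_2$ in (A3) limits the strength of a cluster. This limit can be removed, provided that a fixed fraction of the sample is spread out.

**Theorem 3**

*Fix a ball $B_0$ and $0<\pi_0<1$. Let $x_i=\lambda V_i$, where the $V_i$ are independent of each other and of $Z$. Let their common density be any density on $\mathbb R^d$ that is at least $\pi_0/|B_0|$ on $B_0$. There is an estimator, not depending on this density, whose MSE is at most $CR$ uniformly over $\mathcal P_\tau$ whenever $n\ge\lambda^d$ and $\lambda\ge\lambda_0$. Here $C$ and $\lambda_0$ depend on $B_0$ and $\pi_0$ in place of $D_0,d_1,d_2$.*

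The estimator applies (5) to a subsample selected from the locations alone. The selection is an exhaustive search, so the theorem shows that the rate is attainable but does not supply a practical algorithm.

## 5. Numerical comparison of the rates

Let $\lambda^d=n^{c_0}$ with $0<c_0\le1$. Set $\nu=2$ if $\tau>0$ is fixed, and $\nu=2+4\alpha/d$ if $\tau=0$. Then

$$R\asymp n^{-c_0}+n^{-2\beta\{c_0+\nu(1-c_0)\}/(2\beta+1)}.$$

The first term dominates precisely when $c_0\le c^*=2\beta\nu/(2\beta\nu+1)$, and the best order is $n^{-c^*}$. Table 1 evaluates this formula for planar processes with a variogram that is linear at the origin.

*Table 1. Best exponent $c^*$ of the minimax MSE, for $d=2$ and $\alpha=1/2$*

| Smoothness near the lag | $\beta$ | Fixed nugget | No nugget |
|---|---|---|---|
| $s\le3/2$ | 3/2 | 6/7 | 9/10 |
| $s=2$ | 2 | 8/9 | 12/13 |
| $s=3$ | 3 | 12/13 | 18/19 |

The gain down a column comes from higher-order smoothing, which is a standard device. The gain along a row comes from the neighbour correction.

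For $d\ge2$, the order found by Menezes *et al.* (2008) equals the minimax rate when $\beta=2$ and the nugget is fixed. If $\beta>2$, or if $\beta=2$ and $\tau=0$, then $R$ is smaller by a power of $n$ for every $8/9<c_0<1$. For $\beta\ge2$ and $c_0\le8/9$, both orders are $\lambda^{-d}$, which theorem 2(ii) shows to be optimal.

## 6. Proofs

### 6.1. Proof of theorem 1

Let $J_0=[5u/8,11u/8]$. Every lag at which (5) evaluates the pilot with a non-zero weight lies in $J_0$. Moreover, $[t-h,t+h]\subset J$ for $t\in J_0$.

Let $\Omega(z)=E\cos(zU_1)$, where $U$ is uniform on the unit sphere of $\mathbb R^d$. We use the classical bounds (Stein, 1993, chapter VIII)

$$|\Omega^{(k)}(z)|\le C_k(1+z)^{-(d-1)/2},\qquad z\ge0,\quad k=0,1,\dots\tag{10}$$

**Lemma 1**

*For each $t\in J_0$, some polynomial of degree at most $m$ approximates $\gamma$ within $Ch^\beta$ on $[t-h,t+h]$.*

*Proof.* If $\beta=s$, apply Taylor's theorem and (A4). Suppose then that $\beta=s_0$. A continuous isotropic semivariogram has the representation (Yaglom, 1987)

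$$\gamma_c(r)=Ar^2+\int_{(0,\infty)}\{1-\Omega(r\omega)\}F(d\omega),$$

with $A\ge0$ and $F$ a non-negative measure. Since $1-\Omega(z)\ge cz^2$ on $[0,1]$, taking $r=u$ gives $A+\int_{(0,1/u]}\omega^2F(d\omega)\le C$.

For $\omega\ge y\ge1/u$,

$$y\int_0^{1/y}\{1-\Omega(r\omega)\}\,dr=1-E\frac{\sin(\omega U_1/y)}{\omega U_1/y}\ge c.$$

Indeed, the middle expression is a positive continuous function of $\omega/y\in[1,\infty)$ with limit one. Hence (A7) gives $F([y,\infty))\le Cy^{-2\alpha}$.

Split the integral for $\gamma_c$ at $\omega=1/h$. By (10), the part over $\omega>1/h$ differs on $J$ from the constant $F((1/h,\infty))$ by at most $Ch^{(d-1)/2}h^{2\alpha}=Ch^{s_0}$. The rest, including $Ar^2$, has a derivative of order $m+1$ bounded on $J$ by

$$C+C\int_{(1/u,1/h]}\omega^{m+1-(d-1)/2}F(d\omega)\le Ch^{s_0-m-1}.$$

Here the differentiated integrand is $O(\omega^2)$ for $\omega\le1/u$. The last inequality follows by summing over dyadic intervals, because $m+1>s_0$. Taylor's theorem completes the proof. ∎

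We next collect some bounds on the design. By (A3), for any fixed $x$ and any $t\in J$,

$$\Pr\big(\big|\|x_j-x\|-t\big|\le2h\big)\le C\lambda^{-d}h,\qquad E\phi(x_j-x)\le C\lambda^{-d}.\tag{11}$$

For $p=(i,j)$ and $q=(k,l)$, put $\chi_p(t)=1_{\{|t_p-t|\le h\}}$ and $\Phi_{pq}=\phi(x_i-x_k)\le1$. For $t,t'\in J_0$,

$$E\sum_p\chi_p(t)\le CN,\qquad E\sum_{p\ne q}\chi_p(t)\chi_q(t')\Phi_{pq}\le CN^2\lambda^{-d}.\tag{12}$$

The first bound is immediate from (11). In the second, if the four indices are distinct, integrate out $x_j$ and $x_l$ and then $x_k$. Each such term is at most $C(\lambda^{-d}h)^2\lambda^{-d}$. If $p$ and $q$ share an index, condition on the shared location. These terms total at most $Cn^3(\lambda^{-d}h)^2=CN^2/n$, and $n\ge\lambda^d$.

Finally, condition on at most four locations of $I_2$, including $x_i$. At least $n/4$ locations of $I_2$ remain, so (A1) and (A3) give, conditionally,

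$$\Pr\{\text{no other location of }I_2\text{ lies in }B(x_i,r)\}\le\exp(-c\rho r^d),\qquad 0<r\le\delta.\tag{13}$$

**Lemma 2**

*Let $t\in J_0$. The following statements hold for the weights $v_p(t)$, and likewise for $w_p(t)$.*

*(a) System (3) has a unique solution whenever no bin is empty, and always $\sum_p|v_p(t)|\le C$.*

*(b) If no bin is empty, then $|\sum_pv_p(t)\gamma(t_p)-\gamma(t)|\le Ch^\beta$.*

*(c) Outside an event of probability at most $C(N^{-2}+n^{-2})$, no bin is empty and $|v_p(t)|\le CN^{-1}\chi_p(t)$ for all $p$.*

*Proof.* By multilinearity, the determinant of (3) is

$$\int\prod_{b<b'}(z_{b'}-z_b)\,\mu_0(dz_0)\cdots\mu_m(dz_m)\ge\{2/(2m+1)\}^{m(m+1)/2}.$$

The entries of the matrix are bounded by one, so Cramer's rule gives $|\eta_b|\le C$. This proves (a). The weights reproduce polynomials of degree at most $m$, so (b) follows from (a) and lemma 1.

For (c), fix a bin. Choose two disjoint blocks of at least $n/5$ indices in the relevant half, and let $M$ count the pairs of one block whose distance falls in the bin. The set $D_0$ contains a ball. Thus, for $\lambda\ge\lambda_0$, we have $B(x_i,2u)\subset D$ with probability at least $c$, and (A3) gives $EM\ge cN$.

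Disjoint pairs are independent, so the counting used for (12) gives $\mathrm{Var}(M)\le C(N+N^2/n)$. By Chebyshev's inequality, $\Pr(M<cN/2)\le C(N^{-1}+n^{-1})$. The event $M_b<cN/2$ requires this to happen in both blocks, which are independent. A union bound over the bins proves (c). ∎

For a pair $p=(i,j)$ of $I_2$, write $w_p=w_p(u)$, $\chi_p=\chi_p(u)$ and

$$t_p^1=t_{ij'},\qquad t_p^2=t_{i'j},\qquad t_p^3=t_{i'j'}.$$

The next lemma bounds how often two displaced lags have overlapping windows.

**Lemma 3**

*For $a=1,2,3$,*

$$E\sum_{p,q}\chi_p\chi_q1_{\{|t_p^a-t_q^a|\le2h\}}\le C\big\{N+N^2(\lambda^{-d}+\rho^2h+e^{-c\rho})\big\}.$$

*Proof.* Let $p=(i,j)$ and $q=(k,l)$. By (12), the terms with $p=q$ contribute at most $CN$. Those with $p\ne q$ and $\|x_i-x_k\|\le4u$ have $\Phi_{pq}\ge c$, and so contribute at most $CN^2\lambda^{-d}$.

In every other non-zero term the four indices are distinct, and the balls of radius $\delta$ about $x_i,x_j,x_k,x_l$ are disjoint. The expected number of such terms is at most $CN^2$. Condition on these four locations. By (13), the probability that $i'=i$ or $j'=j$ is at most $2e^{-c\rho}$.

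Suppose that $i'\ne i$, $j'\ne j$ and $|t_p^3-t_q^3|\le2h$. Then there are distinct indices $i^*,j^*\notin\{i,j,k,l\}$ such that

$$\|x_{i^*}-x_i\|\le\delta,\qquad\|x_{j^*}-x_j\|\le\delta,\qquad|t_{i^*j^*}-t_q^3|\le2h.$$

Fix $i^*$ and $j^*$. On this event, deleting these two locations does not change $k'$ or $l'$. We may therefore replace $t_q^3$ by the value computed without them. That value lies in $J_0$ and is conditionally independent of $(x_{i^*},x_{j^*})$. By (11), the event has probability at most $C\lambda^{-d}\cdot\lambda^{-d}h$. Summing over $i^*$ and $j^*$ gives $C\rho^2h$.

For $a=1,2$, the same argument involves only one additional index and gives $C\rho h\le C\rho^2h$. ∎

We now bound the conditional error by functions of the locations alone. Put $(e_1,e_2,e_3)=(1,1,-1)$ and

$$b_1(t)=\sum_pv_p(t)\gamma(t_p)-\gamma(t),\qquad b_2=\sum_pw_p\gamma(t_p)-\gamma(u).$$

Taking conditional expectations in (4) and (5) yields

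$$E[\tilde\gamma(u)\mid\mathcal X]-\gamma(u)=b_2+\sum_{a=1}^3e_a\sum_pw_pb_1(t_p^a).$$

Let $H_1(t)$ and $H_2(t)$ be the indicators that some bin around $t$ is empty in the first and second half, respectively. Put $r_i=\|x_i-x_{i'}\|\le\delta$ and $\Psi(t,t')=\sum_{p,q}|v_p(t)v_q(t')|\Phi_{pq}$. Define

$$Q_1=h^{2\beta}+H_2(u)+\sum_a\sum_p|w_p|H_1(t_p^a),$$

$$Q_2=\sum_{p=(i,j)}w_p^2(\tau^2+r_i^{2\alpha})(\tau^2+r_j^{2\alpha})+\sum_{p\ne q}|w_pw_q|\Phi_{pq},$$

$$Q_3=\sum_a\sum_{p,q}|w_pw_q|\Psi(t_p^a,t_q^a).$$

For every configuration of distinct locations and every process in $\mathcal P_\tau$, we claim that

$$\{E[\tilde\gamma(u)\mid\mathcal X]-\gamma(u)\}^2\le CQ_1,\quad\mathrm{Var}\{\tilde\gamma(u)\mid\mathcal X\}\le C(Q_2+Q_3),\quad Q_1+Q_2+Q_3\le C.\tag{14}$$

The first inequality follows from lemma 2(a, b), the Cauchy–Schwarz inequality and the bound $\gamma\le C$ on $J$ implied by (A6). The third follows from lemma 2(a).

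For the second, (A6) and the Cauchy–Schwarz inequality give

$$\mathrm{Var}(P_{ij}\mid\mathcal X)\le L^2(\tau^2+r_i^{2\alpha})(\tau^2+r_j^{2\alpha}).$$

When $w_p\ne0$, identity (4) expresses $P_p$ as a signed sum of four terms $S(x,y)$ with $\|x-x_i\|\le\delta$ and $\|x-y\|\le2u$. Hence (A5) gives $|\mathrm{Cov}(P_p,P_q\mid\mathcal X)|\le C\Phi_{pq}$ whenever $w_pw_q\ne0$. It follows that $\sum_pw_pP_p$ has conditional variance at most $CQ_2$. Condition (A5) also gives $|\mathrm{Cov}\{\hat\gamma(t),\hat\gamma(t')\mid\mathcal X\}|\le L\Psi(t,t')$ on $J_0$. Each of the three pilot sums in (5) thus has conditional variance at most $LQ_3$, and (14) is proved.

It remains to take expectations. We may assume that $N\ge1$, as otherwise (7) and (8) follow directly from (14). Since the $Q$'s and $\Psi$ are bounded, each exceptional event of lemma 2(c) contributes at most $C(N^{-2}+n^{-2})$. Note also that $n^{-2}\le\lambda^{-d}$.

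*Order of $Q_1$:* The weights $w_p$ and the lags $t_p^a$ depend only on the locations of $I_2$. Conditioning on these and applying lemma 2(c) to $I_1$ gives

$$EQ_1\le C(h^{2\beta}+N^{-2}+n^{-2}).$$

*Order of $Q_2$:* Integrating (13) gives $E[r_i^{4\alpha}\mid x_i,x_j]\le C\rho^{-4\alpha/d}$, and the same holds for $r_j$. By the Cauchy–Schwarz inequality,

$$E\big[(\tau^2+r_i^{2\alpha})(\tau^2+r_j^{2\alpha})\mid x_i,x_j\big]\le C\sigma^4.$$

Off the exceptional event, replace $|w_p|$ by its bound $CN^{-1}\chi_p$. Then (12) gives

$$EQ_2\le C(\sigma^4N^{-1}+\lambda^{-d}+N^{-2}).$$

*Order of $Q_3$:* Fix $t,t'\in J_0$. The diagonal terms of $\Psi(t,t')$ vanish unless $|t-t'|\le2h$. Lemma 2 and (12) therefore give

$$E\Psi(t,t')\le C\big(N^{-1}1_{\{|t-t'|\le2h\}}+\lambda^{-d}+N^{-2}\big).$$

Apply this conditionally on the locations of $I_2$, and then use lemmas 2 and 3:

$$\begin{aligned}EQ_3&\le C(\lambda^{-d}+N^{-2})+CN^{-3}\sum_aE\sum_{p,q}\chi_p\chi_q1_{\{|t_p^a-t_q^a|\le2h\}}\\&\le C\big(\lambda^{-d}+N^{-2}+\rho^2hN^{-1}+e^{-c\rho}N^{-1}\big).\end{aligned}$$

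Here $\rho^2hN^{-1}=\lambda^{-d}$ and $e^{-c\rho}\le C\rho^{-4\alpha/d}\le C\sigma^4$. Together with (14), the three orders prove (7) and (8). ∎

### 6.2. Proof of theorem 2

Since $\sigma^4\lambda^dn^{-2}\le4\lambda^{-d}$, we have $h_{opt}\le h_0:=\min(1,\delta)$ for $\lambda\ge\lambda_0$.

*Upper bound:* Let $h=h_{opt}$. Then $h^{2\beta}\le R$, and both $\lambda^{-d}$ and $\sigma^4N^{-1}$ are at most $h^{2\beta}$. These two inequalities imply, respectively,

$$N\ge\rho^2h^{1-2\beta},\qquad N\ge\rho^{-4\alpha/d}h^{-2\beta}.$$

If $\beta\ge1$, the first gives $N\ge h^{-\beta}$. If $\beta<1$, their geometric mean with weights $\beta$ and $1-\beta$ gives

$$N\ge\rho^{2\beta-4\alpha(1-\beta)/d}h^{-\beta}\ge h^{-\beta},$$

because $\beta\ge2\alpha$ and $\rho\ge1$. In both cases $N^{-2}\le h^{2\beta}$. Section 6.1 now yields

$$E(Q_1+Q_2+Q_3)\le CR,\tag{15}$$

which proves (i).

For (ii), we use the two-point bound (Tsybakov, 2009, section 2.2 and theorem 2.2). Suppose that two laws of the data have Kullback–Leibler divergence at most $K_0$, and that their values of $\gamma(u)$ differ by $g$. Then every estimator has MSE at least $g^2e^{-K_0}/16$ under one of them.

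We also use a bound for centred Gaussian laws. Let their covariance matrices be $\Sigma+G$ and $\Sigma>0$, with $-\Sigma/2\le G\le\Sigma/2$. The eigenvalues $\zeta_k$ of $\Sigma^{-1/2}G\Sigma^{-1/2}$ lie in $[-1/2,1/2]$. The divergence of the first law from the second is therefore

$$\tfrac12\sum_k\{\zeta_k-\log(1+\zeta_k)\}\le\tfrac12\sum_k\zeta_k^2=\tfrac12\,\mathrm{tr}(\Sigma^{-1}G\Sigma^{-1}G).\tag{16}$$

*Construction of the two processes:* Let $\varphi$ be the self-convolution of a smooth non-negative radial function supported in $B(0,1/2)$, normalized so that $\varphi(0)=1$. It vanishes for $\|x\|\ge1$. Its Fourier transform $\hat\varphi$ is non-negative and is positive near zero. Put

$$\Gamma_0(x)=\int_0^\delta\varphi(x/r)\,r^{2\alpha-1}dr.$$

This is a continuous isotropic covariance that vanishes for $\|x\|\ge\delta$. It satisfies

$$\Gamma_0(0)-\Gamma_0(x)\le C\|x\|^{2\alpha},\qquad\hat\Gamma_0(\omega)=\int_0^\delta\hat\varphi(r\omega)r^{d+2\alpha-1}dr\ge c(1+\|\omega\|)^{-d-2\alpha}.\tag{17}$$

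The first bound uses $1-\varphi(z)\le C\min(1,\|z\|^2)$ and $\alpha<1$. The second follows by restricting the integral to $r\le c/(1+\|\omega\|)$.

Fix a smooth function $\psi:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\psi(0)=1$. For $h\le h_0$, let $\Delta(x)=\psi\{(\|x\|-u)/h\}$. Consider a radial function that is bounded by one and supported in the annulus $|\|x\|-u|\le h$. By polar coordinates and (10), its Fourier transform is bounded by $Ch(1+\|\omega\|)^{-(d-1)/2}$. Apply this to $\Delta$ and to its $k$-fold Laplacians, which are bounded by $C_kh^{-2k}$. For every $M\ge0$ we obtain

$$|\hat\Delta(\omega)|\le C_Mh(1+\|\omega\|)^{-(d-1)/2}(1+h\|\omega\|)^{-M}.\tag{18}$$

Take $M=s_0+1$ and use $h/(1+h\|\omega\|)\le1/(1+\|\omega\|)$. Since $\beta\ge s_0$,

$$h^\beta|\hat\Delta(\omega)|\le C(1+\|\omega\|)^{-(d-1)/2-s_0-1}=C(1+\|\omega\|)^{-d-2\alpha}.$$

By (17), there is a constant $\theta>0$ such that

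$$\epsilon|\hat\Delta|\le\tfrac12\hat\Gamma_0\qquad\text{whenever }0<\epsilon\le\theta h^\beta.\tag{19}$$

For such $\epsilon$, the function $\Gamma_1=\Gamma_0+\epsilon\Delta$ is an isotropic covariance. For $\iota=0,1$, let $Z^{(\iota)}$ be the centred stationary Gaussian process with covariance $\vartheta\{\Gamma_\iota(x)+\tau^21_{\{x=0\}}\}$.

Both processes belong to $\mathcal P_\tau$ if $\vartheta>0$ is a small enough constant. Condition (A4) holds because $\Gamma_0$ vanishes at distances in $J$ and $\epsilon h^{-s}\le\theta$. Conditions (A6) and (A7) follow from (17) and Gaussianity, since $\Delta\ge0$ and $\Delta(0)=0$. The covariance in (A5) is bounded by $C\vartheta^2$ and vanishes for $\|x-x'\|>6u$.

The two values of $\gamma(u)$ differ by $\vartheta\epsilon$. The locations have the same distribution under both laws, so the divergence is the expectation of the conditional divergence $\mathrm{KL}(\mathcal X)$. We now make two choices of $(h,\epsilon)$.

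*The term $\lambda^{-d}$:* Take $h=h_0$ and $\epsilon=\theta h_0^\beta\lambda^{-d/2}$. Let $T=\lambda\,\mathrm{diam}(D_0)+2u$ and $\mathbb L=(2\pi/T)\mathbb Z^d$. Periodizing $\Gamma_\iota$ with period $T$ in each coordinate leaves it unchanged on $D-D$. The periodized function is continuous with non-negative Fourier coefficients, which are therefore summable. Thus

$$\Gamma_\iota(x-y)=T^{-d}\sum_{\omega\in\mathbb L}\hat\Gamma_\iota(\omega)\cos\{\omega\cdot(x-y)\},\qquad x,y\in D.$$

Given $\mathcal X$, the observations can consequently be generated as

$$\vartheta^{1/2}\Big[T^{-d/2}\sum_{\omega\in\mathbb L}\{\xi_\omega\cos(\omega\cdot x_i)+\xi'_\omega\sin(\omega\cdot x_i)\}+\tau\varepsilon_i\Big].$$

All the variables here are independent, with $\xi_\omega,\xi'_\omega\sim\mathcal N(0,\hat\Gamma_\iota(\omega))$ and $\varepsilon_i\sim\mathcal N(0,1)$. Divergence cannot increase under a measurable map. Hence (16)–(19), with $M$ large, give

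$$\mathrm{KL}(\mathcal X)\le\sum_{\omega\in\mathbb L}\Big\{\frac{\epsilon\hat\Delta(\omega)}{\hat\Gamma_0(\omega)}\Big\}^2\le C\epsilon^2\sum_{\omega\in\mathbb L}(1+\|\omega\|)^{-2d}\le C\epsilon^2T^d\le C.$$

The maximal risk is therefore at least $c\lambda^{-d}$.

*The second term of $R$:* Take $h=(\sigma^4\lambda^dn^{-2})^{1/(2\beta+1)}$ and $\epsilon=\theta h^\beta$. The factor $\vartheta$ does not affect the divergence, so put

$$\Sigma=[\Gamma_0(x_i-x_j)]_{i,j}+\tau^2\,\mathrm{Id},\qquad G=\epsilon[\Delta(x_i-x_j)]_{i,j}.$$

By (19), $-\Sigma/2\le G\le\Sigma/2$.

Let $\ell_i=\min(\delta,\min_{k\ne i}t_{ik})$, which is almost surely positive. If $r\le\ell_i$, then row $i$ of the non-negative definite matrix $[\varphi\{(x_i-x_j)/r\}]_{i,j}$ is the $i$th unit vector. This matrix thus splits into an identity block and a non-negative definite block, and it dominates $\mathrm{diag}(1_{\{r\le\ell_i\}})$. Integrating over $r$ gives

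$$\Sigma\ge\Lambda:=\tfrac12\,\mathrm{diag}(\tau^2+\ell_i^{2\alpha}).$$

The trace $\mathrm{tr}(AGBG)$ is increasing in each of the non-negative definite matrices $A$ and $B$. Since $\Sigma^{-1}\le\Lambda^{-1}$, (16) yields

$$\mathrm{KL}(\mathcal X)\le2\epsilon^2\sum_{i\ne j}\frac{1_{\{|t_{ij}-u|\le h\}}}{(\tau^2+\ell_i^{2\alpha})(\tau^2+\ell_j^{2\alpha})}.\tag{20}$$

Put $\bar r=\delta\rho^{-1/d}\le\delta$ and

$$Y_i=1+\sum_{k\ne i}(\bar r/t_{ik})^{2\alpha}1_{\{t_{ik}<\bar r\}}.$$

Then $\ell_i^{2\alpha}\ge\bar r^{2\alpha}/Y_i$ and $Y_i\ge1$, so $\tau^2+\ell_i^{2\alpha}\ge c\sigma^2/Y_i$.

Condition on $x_i$ and $x_j$, with $|t_{ij}-u|\le h$. The balls $B(x_i,\bar r)$ and $B(x_j,\bar r)$ are disjoint. Hence neither $i$ nor $j$ contributes to the two sums, and no other index contributes to both. Independence of the remaining locations and the condition $2\alpha<d$ give

$$E[Y_iY_j\mid x_i,x_j]\le\Big\{1+nd_2\lambda^{-d}\int_{\|z\|<\bar r}(\bar r/\|z\|)^{2\alpha}dz\Big\}^2\le(1+C\rho\bar r^d)^2\le C.$$

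By (11) and (20), $E\,\mathrm{KL}(\mathcal X)\le C\epsilon^2N\sigma^{-4}=C\theta^2$. The maximal risk is therefore at least $ch^{2\beta}$, which is a constant multiple of the second term of $R$. The two lower bounds together prove (ii). ∎

### 6.3. Proof of theorem 3

Put $n'=\lfloor\pi_0n/2\rfloor$ and $\lambda'=(\pi_0/4)^{1/d}\lambda$. For $\lambda\ge\lambda_0$, we have $\rho\le n'/(\lambda')^d\le2\rho$. A sample of $n'$ independent uniform locations in $\lambda B_0$ therefore satisfies (A1)–(A3), with scale $\lambda'$ and with the interior of $(\lambda/\lambda')B_0$ as its fixed region. Its rate (9) is at most $CR$. Let $h$ be the bandwidth (9) for $(n',\lambda')$.

For each ordered list $\mathbf i$ of $n'$ distinct indices, compute from the listed observations the estimator (5) and the quantity $Q_1+Q_2+Q_3$. Call them $\tilde\gamma_{\mathbf i}$ and $Q_{\mathbf i}$. Let $\mathbf i^*$ be the first list, in lexicographic order, that minimizes $Q_{\mathbf i}$. This choice is a measurable function of $\mathcal X$. Since (14) holds for every configuration,

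$$E\big[\{\tilde\gamma_{\mathbf i^*}-\gamma(u)\}^2\mid\mathcal X\big]\le C\min_{\mathbf i}Q_{\mathbf i}\le C.$$

The density of the $V_i$ is a mixture that gives weight $\pi_0$ to the uniform distribution on $B_0$. Generate the sample with independent, unobserved labels recording the component used. By Chebyshev's inequality, fewer than $n'$ locations carry the uniform label with probability at most $4/(\pi_0n)\le C\lambda^{-d}$.

Otherwise, given the labels, the first $n'$ locations with that label are independent and uniform on $\lambda B_0$. By (15), the conditional expectation of $Q_{\mathbf i}$ for this list is at most $CR$. Hence $E\min_{\mathbf i}Q_{\mathbf i}\le C(R+\lambda^{-d})\le CR$, as required. ∎
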